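\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
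\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{On the gain of a rank-2 Nonnegative Matrix Factorization\\ and its approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a nonnegative rank-2 approximation of a nonnegative matrix can improve on its best rank-1 approximation. We call the decrease of the squared Frobenius error the \emph{gain}; without sign constraints, the optimal gain would be $\sigma_2^2$. We first construct from the SVD, in polynomial time, a nonnegative approximation that retains a fraction $(\pi^2+o(1))/\log^2 n$ of $\sigma_2^2$ for every $n\times n$ input, and a fraction $(\pi^2+o(1))/(\log\log n)^2$ for binary input. Both estimates follow from one dimension-free inequality, and both are sharp, including the constant $\pi^2$. We then show that, in the worst case, no efficient method gets much closer to the optimal gain. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm always finds a factorization whose gain is within a factor $(\log n)^{2-\varepsilon}$ of the optimum, or within $(\log\log n)^{2-\varepsilon}$ for binary input. A constant factor is impossible unless $\mathrm{P}=\mathrm{NP}$.
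\end{abstract}

\section{Introduction}

Let $N\in\R^{m\times n}$ be nonnegative, written $N\ge0$. An approximate \emph{Nonnegative Matrix Factorization} (NMF) of rank $r$ is a pair of nonnegative matrices $L,R$, with $r$ columns each, chosen to make $\|N-LR^\top\|_F$ small \cite{Gillis}. Denote by $\sigma_1\ge\sigma_2\ge\cdots$ the singular values of $N$ and by $\bu_i,\bv_i$ its singular vectors. By Perron--Frobenius theory we may take $\bu_1,\bv_1\ge0$, so the Singular Value Decomposition (SVD) solves the case $r=1$. The case $r=2$ is used in hierarchical clustering \cite{GKP} and in the separation of two roles in a graph \cite{LNV}. Every nonnegative matrix of rank at most $2$ has an exact and easily computed NMF of rank $2$; see \cite[Section 2]{LNV}. The problem is therefore to approximate $N$ from the set $\cN$ of nonnegative matrices of rank at most $2$.

The rank-2 truncated SVD need not belong to $\cN$. A common approach is to repair it and to pass the result to a local method, such as Alternating Nonnegative Least Squares (ANLS) \cite{AQG,BG}. Lindy, Noferini and Van Dooren \cite{LNV} designed such a repair from the geometry of $\cN$ and found that it performs very well in experiments. They also pointed out that the complexity of the problem was unknown. Vandaele \cite{Vandaele} has since proved that it is strongly NP-hard, and reports a concurrent NP-hardness proof posted by Colbrook. Vandaele's reduction has an inverse polynomial relative gap, so it leaves open two basic questions about the SVD-based approach. How much of the second singular component can survive the nonnegativity constraint? And can a more elaborate polynomial-time algorithm do substantially better than a repair of the SVD?

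The rank-1 solution is available for free, so we measure a rank-2 approximation by what it adds. With $E:=N-\sigma_1\bu_1\bv_1^\top$, define
\begin{equation}\label{eq:gain}
\gain_N(X):=\|E\|_F^2-\|N-X\|_F^2,\qquad \gamma(N):=\max_{X\in\cN}\gain_N(X).
\end{equation}
The maximizers are exactly the best nonnegative rank-2 approximations, and $0\le\gamma(N)\le\sigma_2^2$ by the Eckart--Young theorem. We say that an algorithm has \emph{ratio} $C$ if it returns $X\in\cN$ with $\gain_N(X)\ge\gamma(N)/C$. All approximation ratios in this paper refer to the gain, and not to the quotient of two residual norms.

We answer both questions for this measure. Our first result is that, if $\rank N\ge2$, a suitable repair of the SVD gives $X\in\cN$ with
\[
\gain_N(X)\ge\frac{\sigma_2^2}{\left(\frac1\pi\log d+\log(1+\log d)+300\right)^2},
\qquad d=\min\left\{\frac{\|E\|_F^2}{\sigma_2^2},\,1+\log_2\frac{\sigma_1}{\sigma_2}\right\},
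\]
and that the coefficient $1/\pi$ cannot be lowered. As a consequence, the worst value of $\gamma(N)/\sigma_2^2$ is asymptotic to $\pi^2/\log^2n$ among $n\times n$ nonnegative matrices, and to $\pi^2/(\log\log n)^2$ among binary ones, that is, adjacency matrices of graphs. Our second result is that the resulting ratios $O(\log^2n)$ and $O((\log\log n)^2)$ are the best achievable in polynomial time, up to an arbitrarily small change of the exponent $2$, unless NP has quasi-polynomial-time algorithms.

The idea behind both results comes from \cite[Propositions 2.6 and 2.7]{LNV}. After rows and columns are sorted, the negative entries of the truncated SVD fill two \emph{staircases}, whereas the zeros of a matrix in $\cN$ fill two \emph{rectangles}. We show that the cost of nonnegativity is governed by the ratio between the norm of a staircase matrix and the largest norm of a rectangle inside it. By Arveson's distance formula \cite{Arveson}, the worst such ratio is the norm of triangular truncation, which grows like $\frac1\pi\log n$ \cite{ACN,KP}.

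The closest earlier inequalities that we know compare the maximal correlation of two random variables with the correlation of events \cite{BB,Peyre}, or give a converse to the expander mixing lemma \cite{BL}. Averaging $N$ over a $2\times2$ block partition, one can deduce from \cite{Peyre} a gain of order $\sigma_2^2/(1+\log(\sigma_1/\sigma_2))^2$. Our bound replaces this logarithm by an iterated one. The algorithm of \cite{AGKM} controls the residual relative to $\|N\|_F$, which gives no lower bound on the gain. On the hardness side, we use the bordering and Schur complement device of \cite{Vandaele}. We combine it with a multiscale construction and with the 2-to-2 Games Theorem \cite{DKKMS,KMS}.

Vectors are in bold, $\one$ is a vector of ones, and inequalities between vectors or matrices are entrywise. We write $\bx=\bx^+-\bx^-$ for the splitting into positive and negative parts, and $\|\cdot\|_2$ for the Euclidean and spectral norms. Logarithms are natural unless a base is shown. In complexity statements, algorithms are deterministic and have rational input and output.

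The paper is organized as follows. In Section \ref{sec:algorithm} we describe the repair and prove its guarantee, Theorem \ref{th:main}. In Section \ref{sec:sharp} we build a family of multiscale matrices, which yields the sharpness result, Theorem \ref{th:sharp}. In Section \ref{sec:hard} the same family leads to the inapproximability result, Theorem \ref{th:hard}. Section \ref{sec:conclusions} lists some open questions.

\section{An SVD-based approximation with guaranteed gain}\label{sec:algorithm}

In this section $N\ge0$ has rank at least $2$, and we set
\[
\rho:=\frac{\|E\|_F^2}{\sigma_2^2},\qquad \kappa:=\frac{\sigma_1}{\sigma_2},\qquad d:=\min\{\rho,\,1+\log_2\kappa\},
\]
\[
\Lambda(d):=\frac1\pi\log d+\log(1+\log d)+300 .
\]
Note that $1\le d\le\rho\le\rank N-1$. We look for a rank-1 correction of the dominant term. For unit vectors $\bx,\by$,
\begin{equation}\label{eq:correction}
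\gain_N(\sigma_1\bu_1\bv_1^\top+t\,\bx\by^\top)=2t\,\bx^\top E\by-t^2 .
\end{equation}
A nonnegative correction is always feasible. So is a correction of any sign whose entries are bounded in modulus by those of $\sigma_1\bu_1\bv_1^\top$. These two kinds will suffice.

\subsection{Slicing a vector}

Lemma \ref{lem:slices} below cuts a nonnegative vector into pieces according to their height relative to a dominant singular vector. Dyadic level sets are familiar from \cite{BL}; here we regroup them by their height \emph{after normalization}.

\begin{lemma}\label{lem:slices}
Let $\bu,\bx\ge0$ be unit vectors. Then $\bx=\sum_p\alpha_p\bx_p$, where $p$ runs over a finite subset of $\{0,1,2,\dots\}\cup\{\infty\}$, $\alpha_p>0$, and the $\bx_p$ are nonnegative unit vectors with disjoint supports such that $\bu^\top\bx_\infty=0$ and
\[
\bx_p\le2^p\bu,\qquad \bu^\top\bx_p\le12\cdot2^{-p}\qquad(p<\infty).
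\]
\end{lemma}
\begin{proof}
The restriction of $\bx$ to $\{i:u_i=0\}$, if nonzero, is $\alpha_\infty\bx_\infty$. For $k\in\mathbb Z$, let $\bz_k$ be the restriction of $\bx$ to $\{i:2^ku_i\le x_i<2^{k+1}u_i\}$. To each nonzero $\bz_k$ assign the integer $p$ for which
\[
2^{k+1-p}\le\|\bz_k\|_2<2^{k+2-p}.
\]
Since $\|\bz_k\|_2\le2^{k+1}$, we have $p\ge0$. Let $\bw$ be the sum of the $\bz_k$ assigned to a given $p$, and let $j$ be the largest of their indices. Put $\alpha_p:=\|\bw\|_2$ and $\bx_p:=\bw/\alpha_p$. Then $\bw\le2^{j+1}\bu$ and $\alpha_p\ge\|\bz_j\|_2\ge2^{j+1-p}$, so $\bx_p\le2^p\bu$. Moreover $\bu^\top\bz_k\le2^{-k}\|\bz_k\|_2^2$, and hence
\[
\bu^\top\bw\le2^{2-p}\|\bz_j\|_2+\sum_{k<j}2^{k+4-2p}=2^{2-p}\|\bz_j\|_2+2^{j+4-2p}\le(4+8)\,2^{-p}\alpha_p.\qedhere
\]
\end{proof}

We call the vectors $\bx_p$ the \emph{slices} of $\bx$ with respect to $\bu$.

\subsection{Staircases and rectangles}

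Let $H=(h_{pq})_{p,q=0}^r$ be real. The maximal rectangles inside the staircase $p+q\le r$ carry the submatrices
\[
H_c:=(h_{pq})_{p\le c,\ q\le r-c},\qquad c=0,\dots,r,
\]
which we call the \emph{corners} of $H$. We use the finite-dimensional case of Arveson's distance formula \cite{Arveson}: \emph{there is a real matrix $Z$ with $z_{pq}=h_{pq}$ for $p+q\le r$ and $\|Z\|_2=\max_c\|H_c\|_2$.} The first bound in Lemma \ref{lem:staircase} is a known consequence of this fact and of \cite{ACN}. The second one does not depend on the size of $H$.

\begin{lemma}\label{lem:staircase}
Suppose that $\|H_c\|_2\le t$ for all $c$, that $\sum_p\alpha_p^2\le1$ and that $\sum_q\beta_q^2\le1$. Let $\tau(k):=\frac1\pi\log k+\frac32$. Then, for every integer $D\ge1$,
\[
\sum_{p+q\le r}\alpha_ph_{pq}\beta_q\le\min\left\{t\,\tau(r+1),\ t\,\tau(D+1)+\frac{\|H\|_F}{\sqrt D}\right\}.
\]
\end{lemma}
\begin{proof}
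Take $Z$ as above, and give its rows and columns arbitrary labels $a(p),b(q)\in\{0,\dots,k-1\}$. We claim that setting to zero the entries with $a(p)>b(q)$ leaves a matrix of norm at most $t\,\tau(k)$.

This is clear for $k=1$, so let $k\ge2$. The operation multiplies $z_{pq}$ by $\chi(b(q)-a(p))$, where $\chi$ is the indicator of $\{0,\dots,k-1\}$ in $\mathbb Z/2k\mathbb Z$. A character in place of $\chi$ would multiply $Z$ on both sides by unitary diagonal matrices. Hence it suffices to bound the sum of the moduli of the Fourier coefficients of $\chi$ by $\tau(k)$. These moduli are $1/2$ at $j=0$, zero at the other even $j$, and $1/(2k\sin\frac{\pi j}{2k})$ at $j=1,3,\dots,2k-1$. The terms $j=1$ and $j=2k-1$ are at most $1/2$ each. By convexity of $1/\sin$, the other odd terms add up to at most
\[
\frac1{2\pi}\int_{\pi/k}^{\pi-\pi/k}\frac{d\phi}{\sin\phi}=\frac1\pi\log\cot\frac{\pi}{2k}\le\frac1\pi\log k .
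\]
This proves the claim. The labels $a(p)=p$ and $b(q)=r-q$ give the first bound.

For the second, discard the rows with $\alpha_p=0$, let $S(p):=\sum_{i\le p}\alpha_i^2$ with $S(-1)=0$, and use the labels
\[
a(p):=\lfloor D\,S(p-1)\rfloor+1,\qquad b(q):=\lfloor D\,S(r-q)\rfloor,
\]
which lie in $\{0,\dots,D\}$. If $a(p)\le b(q)$, then $S(p-1)<S(r-q)$, so $p+q\le r$. By the claim, these pairs contribute at most $t\,\tau(D+1)$. Every other pair with $p+q\le r$ satisfies
\[
b(q)/D\le S(p-1)<S(p)\le S(r-q)<(b(q)+1)/D .
\]
For fixed $q$, the corresponding $\alpha_p^2$ thus sum to less than $1/D$. By the Cauchy--Schwarz inequality, these pairs contribute at most $\|H\|_F/\sqrt D$.
\end{proof}

\subsection{The algorithm and its gain}

Like the method of \cite{BG}, Algorithm \ref{alg:corners} starts by splitting $\bu_2$ and $\bv_2$ by sign. Its third step deals with the pairs of opposite sign. Pairs that contain a zero vector are skipped.

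\begin{algo}[Corners]\label{alg:corners}
\emph{Data:} $N\ge0$ with $\rank N\ge2$. \emph{Result:} $X\in\cN$.
\begin{enumerate}
\item Compute the two dominant singular triplets, with $\bu_1,\bv_1\ge0$. Set $t:=\sigma_2/\Lambda(d)$ and $r:=\lfloor\log_2(\sigma_1/t)\rfloor$.
\item Let $(\bx,\by)$ run over $(\bu_2^+,\bv_2^+)$ and $(\bu_2^-,\bv_2^-)$, with both vectors normalized. If $\bx^\top E\by\ge t$, return $X=\sigma_1\bu_1\bv_1^\top+t\,\bx\by^\top$.
\item Let $(\bx,\by)$ run over $(\bu_2^+,\bv_2^-)$ and $(\bu_2^-,\bv_2^+)$, with both vectors normalized. Slice $\bx=\sum_p\alpha_p\bx_p$ with respect to $\bu_1$ and $\by=\sum_q\beta_q\by_q$ with respect to $\bv_1$. Form $h_{pq}:=-\bx_p^\top E\by_q$ for $0\le p,q\le r$, reading absent slices as zero. If a corner satisfies $\|H_c\|_2\ge t$, take its dominant singular vectors $\ba,\bb$ and return
\[
X=\sigma_1\bu_1\bv_1^\top-t\Big(\sum_{p\le c}a_p\bx_p\Big)\Big(\sum_{q\le r-c}b_q\by_q\Big)^{\!\top}.
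\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:main}
For every $N\ge0$ of rank at least $2$, Algorithm \ref{alg:corners} returns a matrix $X\in\cN$, and
\[
\sigma_2^2\ \ge\ \gamma(N)\ \ge\ \gain_N(X)\ \ge\ \frac{\sigma_2^2}{\Lambda(d)^2}.
\]
\end{theorem}
\begin{proof}
A matrix returned in Step 2 is clearly in $\cN$. In Step 3, the two sums are unit vectors. As the slices have disjoint supports, these vectors are bounded in modulus by $2^c\bu_1$ and $2^{r-c}\bv_1$. Since $t2^r\le\sigma_1$, again $X\in\cN$. In both cases \eqref{eq:correction} gives a gain of at least $t^2$.

It remains to show that some test succeeds. Suppose not, write $\Lambda=\Lambda(d)$, and consider a pair $(\bx,\by)$ from Step 3. Since $N\ge0$, Lemma \ref{lem:slices} gives
\[
-\bx_p^\top E\by_q\le\sigma_1(\bu_1^\top\bx_p)(\bv_1^\top\by_q)\le144\,\sigma_12^{-p-q},
\]
where the right-hand side is zero if $p$ or $q$ is infinite. On each antidiagonal $p+q=k$ we have $\sum\alpha_p\beta_q\le1$. Therefore
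\begin{equation}\label{eq:outside}
-\sum_{p+q>r}\alpha_p\beta_q\,\bx_p^\top E\by_q\le144\,\sigma_12^{-r}\le288\,t .
\end{equation}
For the pairs with $p+q\le r$ we apply Lemma \ref{lem:staircase} with $D=\lceil\rho\Lambda^2\rceil$. The slices are orthonormal, so $\|H\|_F\le\|E\|_F=\sqrt\rho\,\Lambda t\le\sqrt D\,t$. In addition,
\[
D+1\le2\rho\Lambda^2,\qquad r+1\le1+\log_2\kappa+\log_2\Lambda\le2(1+\log_2\kappa)\Lambda^2 .
\]
These pairs thus contribute at most $t(\tau(2d\Lambda^2)+1)$. Together with \eqref{eq:outside}, this yields
\[
-\bx^\top E\by\le t\,(\tau(2d\Lambda^2)+289).
\]

Now expand $\sigma_2=(\bu_2^+-\bu_2^-)^\top E(\bv_2^+-\bv_2^-)$. We bound the terms of equal sign by the failure of Step 2, and the others by the last inequality. By Cauchy--Schwarz,
\[
\|\bu_2^+\|_2\|\bv_2^\pm\|_2+\|\bu_2^-\|_2\|\bv_2^\mp\|_2\le1,
\]
so $\sigma_2\le t(\tau(2d\Lambda^2)+290)$. Dividing by $t$ and using $\Lambda\le300(1+\log d)$, we get
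\begin{equation}\label{eq:slack}
\Lambda\le\frac1\pi\log d+\frac2\pi\log(1+\log d)+\frac{\log2+2\log300}{\pi}+291.5<\Lambda-4,
\end{equation}
a contradiction.
\end{proof}

After Step 1, the algorithm needs $O(mn)$ operations and the SVDs of at most $2(r+1)$ matrices with at most $r+1$ rows and columns, where $r=O(1+\log\kappa)$. ANLS never increases the residual, so the guarantee persists if $X$ is used as its starting point.

\begin{remark}\label{rem:bits}
For rational $N$, the bound of Theorem \ref{th:main} is also attained in polynomial bit complexity. The two singular triplets lie in a number field of polynomial degree and can be computed exactly. The same holds for the unnormalized slices, which are defined by comparisons in that field. The other quantities tolerate rounding. Indeed, by \eqref{eq:slack}, some test succeeds even with the threshold $t(1+1/\Lambda)$, and then the gain is at least $t^2(1+2/\Lambda)$. Since $|\log\sigma_2|$ is polynomially bounded in the input length, polynomially many digits suffice. Rounding the coefficients of the unnormalized slices towards zero preserves $X\ge0$. One then factors $X$ exactly and rounds the factors to nonnegative rationals.
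\end{remark}

\begin{corollary}\label{cor:ratio}
For a nonnegative $n\times n$ matrix of rank at least $2$, one can compute in polynomial time $X\in\cN$ with $\gain_N(X)\ge\sigma_2^2/C_n$, where $C_n=(\pi^{-2}+o(1))\log^2n$. If the entries are integers bounded by a fixed polynomial in $n$, one can take $C_n=(\pi^{-2}+o(1))(\log\log n)^2$. In particular, the ratio $C_n$ is achievable in polynomial time.
\end{corollary}
\begin{proof}
The first claim follows from $d\le n-1$. If $N$ is an integer matrix, then $\sigma_1\sigma_2\ge1$, because $\sigma_1\sigma_2$ is the spectral norm of the nonzero matrix of $2\times2$ minors of $N$. Hence $\kappa\le\sigma_1^2\le\|N\|_F^2$, and $d=O(\log n)$ for polynomially bounded entries.
\end{proof}

\section{Matrices with small gain}\label{sec:sharp}

For a real square matrix $M$, define
\[
\nu(M):=\max\{\bff^\top M\bg:\ \bff,\bg\ge0,\ \|\bff\|_2,\|\bg\|_2\le1\}.
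\]
This quantity governs the nonnegative rank-1 approximation of a matrix with mixed signs, and it is NP-hard to compute \cite{BGS,GG}. We construct a nonnegative matrix in which $\nu(M)$ is amplified by a factor $\log\ell$, while corrections with negative entries are not amplified.

\subsection{A multiscale construction}

Let $\ell\ge3$, and let $T$ be the $\ell\times\ell$ upper triangular matrix with $T_{kj}=1/(j-k+1)$ for $k\le j$. It has three relevant properties:
\begin{equation}\label{eq:T}
\|T\|_2\le1+\log\ell,\qquad \frac{\one^\top T\one}{\ell}\ge\log\ell-1,\qquad \|(T_{kj})_{k\le c\le j}\|_2\le\pi\quad\text{for all }c.
\end{equation}
The first two follow by summing along diagonals. The third is Hilbert's inequality \cite[Chapter IX]{HLP}: after reversing its rows, the submatrix is a section of $(1/(i+i'+1))_{i,i'\ge0}$.

Given $M\in\R^{s\times s}$ with $\|M\|_2\le1$, put
\[
w:=\ell s,\qquad B:=324\,w^6,\qquad \omega:=B^{\ell+2},\qquad F:=T\otimes M .
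\]
We partition vectors in $\R^w$ into $\ell$ blocks of length $s$. Let $\ba$ have $k$-th block $B^{-k}\one$, let $\bb$ have $j$-th block $B^j\one$, and define
\begin{equation}\label{eq:NM}
N(M,\ell):=\begin{bmatrix}\ba\\ \omega\end{bmatrix}\begin{bmatrix}\bb\\ \omega\end{bmatrix}^{\!\top}+\begin{bmatrix}F&\mathbf 0\\ \mathbf 0^\top&0\end{bmatrix}.
\end{equation}
The entries of $F$ have modulus at most $1$, so $\|F\|_F\le w$. In the blocks with $k\le j$ the entries of $\ba\bb^\top$ are at least $1$. In the other blocks they are at most $1/B$, and $F$ vanishes. In particular $N(M,\ell)\ge0$.

As in \cite{Vandaele}, the heavy last row and column pin down one rank-1 term of any good approximation.

\begin{lemma}\label{lem:schur}
Let $N=N(M,\ell)$ and $\|N-X\|_F\le\|F\|_F$. Then the leading $w\times w$ block of $X$ equals $\ba\bb^\top+Z+\Delta$, where $\rank Z=\rank X-1$ and $\|\Delta\|_F\le1/B$.
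\end{lemma}
\begin{proof}
The other three blocks of $X$ are $\omega\ba+\be$, $(\omega\bb+\be')^\top$ and $\omega^2+e_0$, where $\|\be\|_2,\|\be'\|_2,|e_0|\le w$. Let $Z$ be the Schur complement of the positive entry $\omega^2+e_0$. It has the stated rank, and
\[
\Delta=\frac{(\ba+\be/\omega)(\bb+\be'/\omega)^\top-(1+e_0/\omega^2)\,\ba\bb^\top}{1+e_0/\omega^2}.
\]
After cancelling $\ba\bb^\top$, the numerator has four terms. Each has norm at most $w^2/B^2$, because $\|\ba\|_2\le w$ and $\|\bb\|_2\le wB^\ell$. The denominator is at least $1/2$, and $8w^2\le B$.
\end{proof}

\begin{prop}\label{prop:multiscale}
Let $\|M\|_2\le1$, $\ell\ge3$ and $N=N(M,\ell)$. Then:
\begin{enumerate}
\item $\sigma_2(N)\ge\|M\|_2(\log\ell-1)-1/B$.
\item $\gamma(N)\ge\nu(M)^2(\log\ell-1)^2-1/w$.
\item For every $X\in\cN$ there are $\bff,\bg\ge0$ of norm at most $1$ such that $\bff^\top M\bg\ge0$ and
\[
\gain_N(X)\le\big(\pi+(1+\log\ell)\,\bff^\top M\bg\big)^2+1/w .
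\]
For rational data, $\bff$ and $\bg$ are positive multiples of rational vectors that can be computed in polynomial time.
\end{enumerate}
\end{prop}
\begin{proof}
The first term in \eqref{eq:NM} has rank $1$, so $\|E\|_F\le\|F\|_F$. By Lemma \ref{lem:schur}, applied to $\sigma_1\bu_1\bv_1^\top$, the leading block of $E$ is $F-\Delta$. Item 1 follows from $\sigma_2=\|E\|_2$ and \eqref{eq:T}. We also obtain $\|E\|_F^2\ge\|F\|_F^2-2w/B\ge\|F\|_F^2-1/w$.

For item 2, let $\bff,\bg$ attain $\nu(M)$. Put $\bx=\one\otimes\bff/\sqrt\ell$, $\by=\one\otimes\bg/\sqrt\ell$ and $t=\bx^\top F\by\ge\nu(M)(\log\ell-1)$. Replacing $F$ by $t\,\bx\by^\top$ in \eqref{eq:NM} gives a matrix in $\cN$ with squared error at most $\|F\|_F^2-t^2$.

For item 3 we may assume that $\gain_N(X)>0$, since otherwise $\bff=\bg=\mathbf0$ will do. Then Lemma \ref{lem:schur} applies, and gives $Z$ of rank at most $1$ with
\[
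\|F-Z\|_F\le\|N-X\|_F+1/B,\qquad\|Z\|_F\le3w .
\]
Since $X\ge0$, the entries of $Z$ below the block diagonal are at least $-2/B$. Write $Z$ as the outer product of two vectors of equal norm, and set to zero all their entries of modulus at most $\sqrt{2/B}$. Call the resulting vectors $\bx$ and $\by$. A nonzero entry of $\bx\by^\top$ equals the corresponding entry of $Z$ and has modulus greater than $2/B$. Hence
\begin{equation}\label{eq:sign}
\bx\by^\top\ge0\quad\text{below the block diagonal.}
\end{equation}
Moreover $\|Z-\bx\by^\top\|_F\le2\sqrt{2w/B}\sqrt{3w}\le5w/\sqrt B$. Thus $\|F-\bx\by^\top\|_F$ exceeds $\|N-X\|_F$ by at most $6w/\sqrt B=1/(3w^2)$. Squaring and using $\|N-X\|_F\le w$, we get
\begin{equation}\label{eq:gainxy}
\gain_N(X)\le\|F\|_F^2-\|F-\bx\by^\top\|_F^2+\frac1w=2\,\bx^\top F\by-\|\bx\|_2^2\|\by\|_2^2+\frac1w .
\end{equation}

If block $k$ of $\bx^+$ and block $j$ of $\by^-$ are both nonzero, then $k\le j$ by \eqref{eq:sign}. So there is a single $c$ with $k\le c\le j$ for all such pairs, and \eqref{eq:T} gives
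\[
|(\bx^+)^\top F\by^-|\le\pi\|\bx^+\|_2\|\by^-\|_2 .
\]
The same bound holds for $\bx^-$ and $\by^+$.

For the terms of equal sign, consider the normalized pairs of nonzero blocks $(\bx_k^+,\by_j^+)$ and $(\bx_k^-,\by_j^-)$, together with the pair $(\mathbf0,\mathbf0)$. Let $(\bff,\bg)$ be one that maximizes $\nu':=\bff^\top M\bg$. As $T\ge0$,
\[
(\bx^\pm)^\top F\by^\pm\le\nu'\sum_{k,j}T_{kj}\|\bx_k^\pm\|_2\|\by_j^\pm\|_2\le\nu'(1+\log\ell)\|\bx^\pm\|_2\|\by^\pm\|_2 .
\]
Adding the four terms and using Cauchy--Schwarz, we find $\bx^\top F\by\le(\pi+\nu'(1+\log\ell))\|\bx\|_2\|\by\|_2$. Completing the square in \eqref{eq:gainxy} proves the bound. Finally, for rational data $Z$ is rational, and the thresholding amounts to comparing rational fourth powers.
\end{proof}

\subsection{Binary matrices}

Lemma \ref{lem:binary} transfers the construction to adjacency matrices. It replaces each entry by a union of point--line incidence graphs.

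\begin{lemma}\label{lem:binary}
Let $N\ge0$ be $n\times n$ with $\sigma_1(N)\ge1$. Let $z$ be a positive integer such that $zN$ has integer entries, all at most $W$. In time polynomial in $nW$ one can construct from $zN$ a square binary matrix $N'$ such that, for some $\mu>0$,
\[
\sigma_2(N')\ge\mu\,\sigma_2(N),\qquad\gamma(N')\ge\mu^2\gamma(N).
\]
Moreover, from any $X'\in\cN$ one can compute in polynomial time $X\in\cN$ with
\[
\gain_{N'}(X')\le\mu^2(\gain_N(X)+1/n).
\]
\end{lemma}
\begin{proof}
Let $\F$ be the field whose order $p$ is the least power of $2$ with $p\ge2n^3W^2$, and set $\mu:=pz$. For $c\in\F$, let $A_c$ be the binary matrix indexed by $\F^2\times\F^2$ with a one in position $((x_1,x_2),(y_1,y_2))$ exactly when $x_2+y_2+x_1y_1=c$. These matrices have disjoint supports, and all their row and column sums equal $p$. Also,
\[
A_cA_c^\top=pI+(\one\one^\top-I_p)\otimes\one\one^\top
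\]
has the simple eigenvalue $p^2$, and its other eigenvalues are $p$ and $0$. Thus $\|A_c-p\Pi_0\|_2\le\sqrt p$, where $\Pi_0$ is the orthogonal projector onto the constant vectors.

To obtain $N'$, replace each entry of $zN$, of value $k$ say, by a sum of $k$ distinct matrices $A_c$. With $\Pi:=I_n\otimes\Pi_0$, we have
\[
N'=\mu N\otimes\Pi_0+\Xi,\qquad\Pi\,\Xi=\Xi\,\Pi=0,\qquad2\|\Xi\|_2^2\le2n^2W^2p\le\mu^2/n .
\]
The nonzero singular values of $N'$ are those of $\mu N$ and those of $\Xi$, and the largest is $\mu\sigma_1(N)$. This gives the bound on $\sigma_2(N')$. It also shows that the best squared rank-1 error for $N'$ is $\mu^2\|E\|_F^2+\|\Xi\|_F^2$. Hence the map $X\mapsto\mu X\otimes\Pi_0$ multiplies gains by $\mu^2$.

Conversely, if $X'\in\cN$, then $\Pi X'\Pi=\mu X\otimes\Pi_0$ for some $X\in\cN$. By orthogonality and the Eckart--Young theorem,
\begin{align*}
\|N'-X'\|_F^2&\ge\mu^2\|N-X\|_F^2+\|\Xi-(I-\Pi)X'(I-\Pi)\|_F^2\\
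&\ge\mu^2\|N-X\|_F^2+\|\Xi\|_F^2-2\|\Xi\|_2^2.\qedhere
\end{align*}
\end{proof}

If $z_0$ is a common denominator of the entries of $M$, then for $N=N(M,\ell)$ we may take $z=z_0\,\ell!\,B^\ell$ and $W=z\omega^2$. The order $n'$ of $N'$ then satisfies
\begin{equation}\label{eq:size}
\log W\le\log n'=O(\log z_0+\ell\log(\ell s)).
\end{equation}

\subsection{Sharpness of the bound}

The $1\times1$ matrix $M=-1$ already shows that the coefficient $1/\pi$ in $\Lambda$ is optimal, with respect to each of the two parameters $\rho$ and $\kappa$.

\begin{theorem}\label{th:sharp}
As $\ell\to\infty$, the matrices $N(-1,\ell)$, of order $\ell+1$, satisfy
\[
\frac{\gamma}{\sigma_2^2}=\frac{\pi^2+o(1)}{\log^2\ell},\qquad\log\rho\sim\log\log\kappa\sim\log\ell .
\]
Moreover, taking infima over $n\times n$ matrices of rank at least $2$,
\[
\inf_{N\ge0}\frac{\gamma(N)}{\sigma_2(N)^2}=\frac{\pi^2+o(1)}{\log^2n},\qquad
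\inf_{N\ \mathrm{binary}}\frac{\gamma(N)}{\sigma_2(N)^2}=\frac{\pi^2+o(1)}{(\log\log n)^2}.
\]
\end{theorem}
\begin{proof}
Since $\nu(-1)=0$, Proposition \ref{prop:multiscale} gives $\gamma\le\pi^2+1/\ell$ and $\sigma_2\ge\log\ell-2$. We have $\rho\le\ell$, and $\log\kappa=O(\ell\log\ell)$ because $\sigma_1\le(\ell+1)\omega^2$. By Theorem \ref{th:main},
\[
(1/\pi-o(1))\log\ell\le\sigma_2/\sqrt\gamma\le\Lambda(d)\le\Lambda(\ell).
\]
This determines $\gamma/\sigma_2^2$ and shows that $\log d\sim\log\ell$, which gives the remaining claims on $N(-1,\ell)$. Together with Corollary \ref{cor:ratio}, it also determines the first infimum.

For the second, apply Lemma \ref{lem:binary} to $N(-1,\ell)$. This yields a binary matrix with $\gamma/\sigma_2^2\le(\pi^2+o(1))/\log^2\ell$. By \eqref{eq:size}, its order is at most $\ell^{C\ell}$ for an absolute constant $C$. Given $n$, take the largest $\ell$ with $\ell^{C\ell}\le n$, so that $\log\ell\sim\log\log n$. Pad the matrix with zero rows and columns, which changes neither $\gamma$ nor $\sigma_2$. Corollary \ref{cor:ratio} gives the matching lower bound.
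\end{proof}

\section{The limits of polynomial-time algorithms}\label{sec:hard}

Theorem \ref{th:sharp} shows that $\sigma_2^2$ can be a poor estimate of $\gamma(N)$. It does not exclude that some other method gets close to $\gamma(N)$ itself. Theorem \ref{th:hard} does, under standard complexity assumptions.

\begin{theorem}\label{th:hard}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item If a polynomial-time algorithm has ratio $(\log n)^{2-\varepsilon}$ on nonnegative integer $n\times n$ matrices for all large $n$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.
\item If a polynomial-time algorithm has ratio $(\log\log n)^{2-\varepsilon}$ on binary $n\times n$ matrices for all large $n$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.
\item If a polynomial-time algorithm has a constant ratio on binary matrices, then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

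By Proposition \ref{prop:multiscale}, the square root of $\gamma(N(M,\ell))$ is $\nu(M)\log\ell+O(1)$. We therefore need contractions $M$ with $\nu(M)$ at least a small negative power of $\log\ell$, for which it is hard to reach even the value $1/\log\ell$. We obtain them from unique games. The Unique Games Conjecture is not assumed.

\subsection{Unique games}

A \emph{unique game} $G$ consists of a bipartite multigraph without isolated vertices, a finite set of labels, and a permutation $\pi_e$ of the labels for each edge $e$. A labelling $(a_i)$ of the vertices satisfies the edge $e=(i,j)$ if $\pi_e(a_i)=a_j$. The value $\val(G)$ is the largest fraction of edges that a labelling satisfies. In the power $G^k$, the left vertices, right vertices, edges and labels are $k$-tuples of those of $G$, and permutations act componentwise. Clearly $\val(G^k)\ge\val(G)^k$. We rely on two published results.
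\begin{enumerate}
\item[(A)] For every $\eta>0$ there is $Q$ such that, for unique games with $Q$ labels, it is NP-hard to distinguish $\val(G)\ge1/3$ from $\val(G)\le\eta$. This is the standard consequence of the 2-to-2 Games Theorem \cite{DKKMS,KMS}, obtained by splitting each 2-to-2 constraint into two permutations.
\item[(B)] If $\val(G)\le\eta$, then $\val(G^k)\le(4\eta)^{k/4}$ \cite[Corollary 1.3]{DS}.
\end{enumerate}

Fix $0<\theta<1$, an even integer $q\ge64/\theta$, and $\eta>0$ with $(4\eta)^{1/4}\le3^{-70/\theta}$. From now on, implied constants may depend on these choices. Let $\lambda$ be a power of $4$, and set
\[
K:=\lceil q^2\lambda^{4/q}\rceil,\qquad k:=\lfloor\tfrac\theta4\log_3\lambda\rfloor,\qquad c:=3^{-k}.
\]
Then $K\le2q^2\lambda^{\theta/16}$ and $c\ge\lambda^{-\theta/4}$, while $k\ge\frac\theta5\log_3\lambda$ for large $\lambda$. Hence, for all sufficiently large $\lambda$,
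\begin{equation}\label{eq:parameters}
\frac{c}{16K^2}\ge\lambda^{-\theta/2}\ge\frac1\lambda,\qquad(4\eta)^{k/4}\le\lambda^{-14}.
\end{equation}
Let $G$ be an instance of (A), of size $h\ge2$. To decide it, it suffices to distinguish $\val(G^k)\ge c$ from $\val(G^k)\le\lambda^{-14}$.

\subsection{Encoding labels by nonnegative vectors}

We encode labels by functions and decode them from large coefficients, in the manner of long code reductions \cite{KKMO}. Limited independence keeps the code short.

Let $\F$ be the smallest field of characteristic $2$ with at least $\max\{Q^k,\lambda\}$ elements. Identify the labels of $G^k$ with distinct elements of $\F$, and fix a subset $\F_0\subset\F$ of size $|\F|/\lambda$. Let $\Omega$ be the set of polynomials over $\F$ of degree less than $q$, with the uniform probability measure. For a label $a$, let $\chi_a$ be the indicator of the polynomials whose value at $a$ lies in $\F_0$, and put
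\[
\xi_a:=\sqrt\lambda\,(\chi_a-1/\lambda).
\]
The $\xi_a$ are $q$-wise independent, with $\EE\xi_a=0$, $\EE\xi_a^2\le1$ and $|\xi_a|\le\sqrt\lambda$. For $f:\Omega\to\R$, write $\|f\|:=(\EE f^2)^{1/2}$ and $\hat f(a):=\EE[f\xi_a]$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
(\EE f)^2+\sum_a\hat f(a)^2\le\|f\|^2 .
\end{equation}
In particular, the list $\cL(f):=\{a:|\hat f(a)|>\lambda^{-5/2}\|f\|\}$ has at most $\lambda^5$ elements.

Lemma \ref{lem:small} shows that the small coefficients of a \emph{nonnegative} function are controlled by its mean.

\begin{lemma}\label{lem:small}
Let $f\ge0$. Put $z_a:=\hat f(a)$ if $|\hat f(a)|\le\lambda^{-3/2}\|f\|$, and $z_a:=0$ otherwise. Then $\|\bz\|_2\le K\,\EE f+\|f\|/\lambda$.
\end{lemma}
\begin{proof}
We may assume that $\|\bz\|_2>\|f\|/\lambda$. Then $|z_a\xi_a|\le\|\bz\|_2$, so $\sum_a\EE|z_a\xi_a|^j\le\|\bz\|_2^j$ for all $j\ge2$. Let $Y:=\sum_az_a\xi_a$. Expand $\EE Y^q$, and group the terms by the partition of $\{1,\dots,q\}$ that records which labels coincide. By $q$-wise independence, a partition with a singleton contributes zero, and any other contributes at most $\|\bz\|_2^q$. Thus $\EE Y^q\le q^q\|\bz\|_2^q$. By H\"older's inequality,
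\[
\|\bz\|_2^2=\EE[fY]\le(\EE f)^{1-2/q}\|f\|^{2/q}(\EE Y^q)^{1/q}\le(\EE f)^{1-2/q}(\lambda\|\bz\|_2)^{2/q}\,q\|\bz\|_2 .
\]
Since $1-2/q\ge1/2$, it follows that $\|\bz\|_2\le q^2\lambda^{4/q}\,\EE f$.
\end{proof}

To an edge $e$ of $G^k$ we associate the bilinear form
\[
\Phi_e(f,g):=\sum_a\hat f(a)\,\hat g(\pi_e(a))-K^2\,\EE f\;\EE g .
\]

\begin{lemma}\label{lem:edge}
For all $f,g$ we have $|\Phi_e(f,g)|\le K^2\|f\|\|g\|$. If $f,g\ge0$, then $\Phi_e(f,g)\le\|f\|\|g\|$. If in addition $\pi_e(\cL(f))\cap\cL(g)=\emptyset$, then $\Phi_e(f,g)\le(5K/\lambda)\|f\|\|g\|$.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:bessel}. For the third, normalize $\|f\|=\|g\|=1$. The coefficients with $|\hat f(a)|>\lambda^{-3/2}$ have moduli summing to at most $\lambda^{3/2}$. For each of them $|\hat g(\pi_e(a))|\le\lambda^{-5/2}$, so these labels contribute at most $1/\lambda$. The same holds for the labels with $|\hat g(\pi_e(a))|>\lambda^{-3/2}$. By Lemma \ref{lem:small}, the remaining labels contribute at most
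\[
(K\,\EE f+1/\lambda)(K\,\EE g+1/\lambda)\le K^2\,\EE f\;\EE g+(2K+1)/\lambda.\qedhere
\]
\end{proof}

Let $\cE$ be the edge set of $G^k$, and give each edge the weight $1/|\cE|$. For a vertex $i$, let $\delta_i$ be the least number in $\{1,4^{-1},4^{-2},\dots\}$ that is at least the total weight of the edges at $i$. On each side of the graph, the $\delta_i$ sum to at most $4$. For a set $\cS$ of vertices, put $\delta(\cS):=\sum_{i\in\cS}\delta_i$.

We represent a family $(f_i)$ of functions on $\Omega$, indexed by the left vertices, by the vector $\bff$ that lists the values of all the functions $\sqrt{\delta_i/|\Omega|}\,f_i$. Thus $\|\bff\|_2^2=\sum_i\delta_i\|f_i\|^2$. In the same way, $\bg$ represents a family $(g_j)$ indexed by the right vertices. Define the matrix $M_\cS$ by
\begin{equation}\label{eq:MS}
\bff^\top M_\cS\,\bg:=\frac1{K^2|\cE|}\sum_{\substack{e=(i,j)\in\cE\\ i,j\notin\cS}}\Phi_e(f_i,g_j),
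\end{equation}
and pad it with zeros to make it square. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\frac1{|\cE|}\sum_{e=(i,j)\in\cE}\|f_i\|\|g_j\|\le\|\bff\|_2\|\bg\|_2,
\end{equation}
so Lemma \ref{lem:edge} gives $\|M_\cS\|_2\le1$. Since $\lambda$ and the $1/\delta_i$ are powers of $4$, the entries of $M_\cS$ are rational, with common denominator $z_0=K^2|\cE||\Omega|\lambda$. Both $z_0$ and the order $s$ of $M_\cS$ satisfy
\begin{equation}\label{eq:s}
s,\ z_0\le h^{C_0\log\lambda}
\end{equation}
for a constant $C_0$.

\begin{lemma}\label{lem:game}
Assume \eqref{eq:parameters}, and let $\cS$ be a set of vertices of $G^k$.
\begin{enumerate}
\item If $\val(G^k)\ge c$ and $\delta(\cS)<c/2$, then $\nu(M_\cS)\ge\lambda^{-\theta/2}$.
\item Let $\bff,\bg\ge0$ have norm at most $1$ and satisfy $\bff^\top M_\cS\,\bg\ge1/\lambda$. Then one can find in polynomial time a nonempty set $\cA$ of vertices, disjoint from $\cS$, and a labelling of $\cA$ that satisfies edges inside $\cA$ of total weight at least $\delta(\cA)/(4\lambda^{12})$.
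\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, take an optimal labelling $(a_i)$. The satisfied edges that avoid $\cS$ have weight at least $c/2$. Assign to each vertex $i$, on either side, the function $\sqrt\lambda\,\chi_{a_i}$. It has norm $1$ and mean $\lambda^{-1/2}$, and its only nonzero coefficient is $1-1/\lambda$, at $a_i$. By \eqref{eq:parameters}, we have $K^2/\lambda\le c/16$ and $\lambda\ge16$. Therefore
\[
K^2\,\bff^\top M_\cS\,\bg\ge(1-1/\lambda)^2\,\frac c2-\frac{K^2}{\lambda}\ge\frac c4 .
\]
Since $\|\bff\|_2,\|\bg\|_2\le2$, we obtain $\nu(M_\cS)\ge c/(16K^2)\ge\lambda^{-\theta/2}$.

For item 2 we use a Cheeger-type threshold argument, as in \cite{DS}. For vertices outside $\cS$, put $x_i:=\|f_i\|$ on the left and $x_j:=\|g_j\|$ on the right. On $\cS$, put $x_i:=0$. Then $\sum_i\delta_ix_i^2\le2$, where the sum runs over all vertices. Call an edge $e=(i,j)$ \emph{good} if it avoids $\cS$ and $\pi_e(\cL(f_i))$ meets $\cL(g_j)$. By Lemma \ref{lem:edge}, \eqref{eq:MS} and \eqref{eq:CS},
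\[
\frac1{|\cE|}\sum_{e\ \mathrm{good}}x_ix_j\ge\frac{K^2-5K}{\lambda}\ge\frac1\lambda .
\]
As $|\cE|^{-1}\sum_e\max\{x_i^2,x_j^2\}\le2$, the Cauchy--Schwarz inequality gives
\[
\frac1{|\cE|}\sum_{e\ \mathrm{good}}\min\{x_i^2,x_j^2\}\ge\frac1{2\lambda^2}.
\]
The left-hand side is the integral over $t>0$ of the weight of the good edges inside $\cA_t:=\{i:x_i^2>t\}$. On the other hand, $\int_0^\infty\delta(\cA_t)\,dt\le2$. Hence some nonempty $\cA=\cA_t$ contains good edges of weight at least $\delta(\cA)/(4\lambda^2)$, and we can find it by trying all thresholds.

Give each vertex of $\cA$ an independent, uniformly random label from its list, or any label if the list is empty. Each good edge inside $\cA$ is then satisfied with probability at least $\lambda^{-10}$. The method of conditional expectations makes this choice deterministic.
\end{proof}

\subsection{The reduction}

Lemma \ref{lem:game} may label only a small part of the game. We therefore remove that part and repeat, as in recursive spectral partitioning \cite{Trevisan}.

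\begin{prop}\label{prop:reduction}
There is $\lambda_0$, independent of $G$, with the following property. Let $\lambda\ge\lambda_0$ be a power of $4$, and let $\ell:=3^\lambda$. Suppose that a procedure returns, for each $N=N(M_\cS,\ell)$, a matrix $X\in\cN$ with
\begin{equation}\label{eq:oracle}
\gain_N(X)\ge\frac{\gamma(N)}{\lambda^{2-2\theta}}-1 .
\end{equation}
Then one can decide whether $\val(G)\ge1/3$ or $\val(G)\le\eta$ in time polynomial in $\ell$, in $h^{\log\lambda}$, and in the running time of the procedure.
\end{prop}
\begin{proof}
Start from $\cS=\emptyset$, and repeat the following while $\delta(\cS)<c/2$. Call the procedure on $N(M_\cS,\ell)$, and extract $\bff,\bg$ from its output by item 3 of Proposition \ref{prop:multiscale}. If $\bff^\top M_\cS\,\bg<1/\lambda$, reject. Otherwise, label a set $\cA$ by Lemma \ref{lem:game} and add it to $\cS$. If the loop ends without rejecting, accept. Each round adds a vertex, so the running time is as stated.

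Suppose that $\val(G)\ge1/3$, so that $\val(G^k)\ge c$. For large $\lambda$ we have $\lambda\le\log\ell-1$ and $1+\log\ell\le2\lambda$. In every round, Lemma \ref{lem:game} and item 2 of Proposition \ref{prop:multiscale} give $\gamma(N)\ge\lambda^{2-\theta}-1$. Thus
\[
(\pi+2\lambda\,\bff^\top M_\cS\,\bg)^2+1\ge\gain_N(X)\ge\lambda^\theta-2 .
\]
For large $\lambda$ this forces $\bff^\top M_\cS\,\bg\ge1/\lambda$, and so we accept.

Conversely, suppose that we accept. The sets $\cA$ are disjoint, so their labellings combine into one. It satisfies edges of weight at least
\[
\frac{\delta(\cS)}{4\lambda^{12}}\ge\frac{c}{8\lambda^{12}}>\lambda^{-14}.
\]
By (B) and \eqref{eq:parameters}, $\val(G)>\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Take a rational $\theta$ with $0<\theta\le\varepsilon/4$. We may assume that $h$ is large. In each case we choose $\lambda$ so that the given algorithm provides \eqref{eq:oracle}.

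\emph{Item 1.} Let $\lambda\ge\lambda_0$ be the least power of $4$ with $3^\lambda\ge h^{C_0\log\lambda}$. Then $\lambda=O(\log h\,\log\log h)$, and $\lambda\to\infty$ as $h\to\infty$. By \eqref{eq:s}, the order of $N(M_\cS,\ell)$ is $n=\ell s+1\le9^\lambda+1$. Hence, for large $h$,
\[
(\log n)^{2-\varepsilon}\le(3\lambda)^{2-\varepsilon}\le\lambda^{2-2\theta}.
\]
Clearing denominators does not affect ratios, and by \eqref{eq:size} it gives integers with $\ell^{O(1)}$ digits. So \eqref{eq:oracle} holds, and we decide the NP-hard problem (A) in time $\ell^{O(1)}=h^{O(\log\log h)}$.

\emph{Item 2.} Let $\lambda\ge\lambda_0$ be the least power of $4$ with $\ell=3^\lambda\ge\log h$, so that $\ell\le\log^4h$. Run the algorithm on the binary matrix that Lemma \ref{lem:binary} associates with $N(M_\cS,\ell)$. By \eqref{eq:size} and \eqref{eq:s}, its order $n'$ satisfies $\log n'=O(\ell^3)$. Hence, for large $h$,
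\[
(\log\log n')^{2-\varepsilon}\le(4\lambda)^{2-\varepsilon}\le\lambda^{2-2\theta}.
\]
Lemma \ref{lem:binary} turns the output into a matrix that satisfies \eqref{eq:oracle}. The total time is $2^{O(\ell^3)}=2^{(\log h)^{O(1)}}$.

\emph{Item 3.} Fix a power of $4$, $\lambda\ge\lambda_0$, such that $\lambda^{2-2\theta}$ exceeds the constant ratio, and proceed as in item 2. Now $\ell$ is constant, so $n'=h^{O(1)}$ by \eqref{eq:size} and \eqref{eq:s}. The total time is polynomial.
\end{proof}

\begin{remark}
The reduction is adaptive and uses the matrices that the algorithm returns. Theorem \ref{th:hard} therefore concerns the task of finding a factorization. We make no claim about only estimating the number $\gamma(N)$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusions}

Unless NP has quasi-polynomial-time algorithms, the best polynomial-time ratio for the gain of a rank-2 NMF is $(\log n)^{2+o(1)}$ in general and $(\log\log n)^{2+o(1)}$ for adjacency matrices. In both cases it is attained by an SVD-based starting point, before any local iteration.

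Several questions remain. We have not optimized the additive constant $300$, which dominates $\Lambda(d)$ at all practical sizes, and we do not claim that Algorithm \ref{alg:corners} outperforms the initialization of \cite{LNV} on typical data. Starting ANLS from the better of the two retains our guarantee. It would be interesting to know whether the angular projection of \cite{LNV} has a similar guarantee by itself. On the hardness side, one may ask whether $\pi^{-2}\log^2n$ is the exact threshold, and whether $\mathrm P\ne\mathrm{NP}$ suffices in item 1 of Theorem \ref{th:hard}. Finally, our algorithm relies on the equality of rank and nonnegative rank, which fails from rank $3$ on. Bounding the gain of further components will require a different argument.

\begin{thebibliography}{99}

\bibitem{ACN} J.~R. Angelos, C.~C. Cowen and S.~K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, \emph{Linear Algebra Appl.} 170 (1992), 117--135.

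\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra, Computing a nonnegative matrix factorization -- provably, \emph{Proc. STOC}, 2012; arXiv:1111.0952.

\bibitem{Arveson} W.~Arveson, Interpolation problems in nest algebras, \emph{J. Funct. Anal.} 20 (1975), 208--233.

\bibitem{AQG} S.~M. Atif, S.~Qazi and N.~Gillis, Improved SVD-based initialization for nonnegative matrix factorization using low-rank correction, \emph{Pattern Recognit. Lett.} 122 (2019), 53--59.

\bibitem{BGS} G.~Barbarino, N.~Gillis and D.~Sossa, Computing the least cone-constrained singular value of matrices, arXiv:2504.04069, 2025.

\bibitem{BL} Y.~Bilu and N.~Linial, Lifts, discrepancy and nearly optimal spectral gap, \emph{Combinatorica} 26 (2006), 495--519.

\bibitem{BG} C.~Boutsidis and E.~Gallopoulos, SVD based initialization: a head start for nonnegative matrix factorization, \emph{Pattern Recognit.} 41 (2008), 1350--1362.

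\bibitem{BB} R.~C. Bradley and W.~Bryc, Multilinear forms and measures of dependence between random variables, \emph{J. Multivariate Anal.} 16 (1985), 335--367.

\bibitem{DKKMS} I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer and M.~Safra, Towards a proof of the 2-to-1 games conjecture?, \emph{Proc. STOC}, 2018.

\bibitem{DS} I.~Dinur and D.~Steurer, Analytical approach to parallel repetition, \emph{Proc. STOC}, 2014; arXiv:1305.1979.

\bibitem{Gillis} N.~Gillis, \emph{Nonnegative Matrix Factorization}, SIAM, Philadelphia, 2020.

\bibitem{GG} N.~Gillis and F.~Glineur, Nonnegative factorization and the maximum edge biclique problem, arXiv:0810.4225, 2008.

\bibitem{GKP} N.~Gillis, D.~Kuang and H.~Park, Hierarchical clustering of hyperspectral images using rank-two nonnegative matrix factorization, \emph{IEEE Trans. Geosci. Remote Sens.} 53 (2015), 2066--2078.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

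\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel and R.~O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, \emph{SIAM J. Comput.} 37 (2007), 319--357.

\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, \emph{Ann. of Math.} 198 (2023), 1--92.

\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.

\bibitem{LNV} E.~Lindy, V.~Noferini and P.~Van Dooren, On rank-2 nonnegative matrix factorizations and their variants, arXiv:2507.20612, 2025.

\bibitem{Peyre} R.~Peyre, Sharp equivalence between $\rho$- and $\tau$-mixing coefficients, \emph{Studia Math.} 216 (2013), 245--270.

\bibitem{Trevisan} L.~Trevisan, Max cut and the smallest eigenvalue, \emph{SIAM J. Comput.} 41 (2012), 1769--1786.

\bibitem{Vandaele} A.~Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874, 2026.

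\end{thebibliography}

\end{document}
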